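# Resolving the higher-rank conflicts of a triangulation with four binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what it costs to exclude the conflicts of rank at least three from a mixed-integer linear programming (MILP) formulation of a piecewise-linear (PWL) function. Dobrovoczki and Kis handle these conflicts by coloring the blocking hypergraph of the underlying simplicial partition, or by splitting its edges. We prove that in the plane 16 colors always suffice and 9 may be needed. Consequently, four binary variables and sixteen inequalities exclude all such conflicts of any planar triangulation, and the number four is best possible. For stacked triangulations the largest chromatic number is exactly 7. In dimension $d\ge3$, partitions with $n$ vertices need $\Theta(n^{\lceil d/2\rceil})$ colors in the worst case, and equally many edge splits to bring the number of colors down to any constant.

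## 1 Introduction

In this paper we study the size of MILP formulations for a continuous PWL function defined on a simplicial partition of a bounded domain in $\mathbb R^d$. Let $V$ be the vertex set of the partition, $n=|V|$, and $\mathcal S$ the family of vertex sets of its simplices. Write $\Delta^V=\{\lambda\in\mathbb R^V_+:\sum_v\lambda_v=1\}$ and $Q(S)=\{\lambda\in\Delta^V:\operatorname{supp}\lambda\subseteq S\}$. Modeling the function amounts to modeling the disjunction
$$\lambda\in\bigcup_{S\in\mathcal S}Q(S).\tag{1}$$

A subset of $V$ is *feasible* if it lies in a member of $\mathcal S$. A *conflict* is a minimal infeasible set, and its *rank* is its size. Thus (1) says that $\operatorname{supp}\lambda$ contains no conflict. Conflicts of rank two are excluded by the independent branching schemes of Vielma and Nemhauser (2011). These use one binary variable and two inequalities for each biclique in a cover of the conflicting pairs (Huchette and Vielma, 2019).

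Such schemes cannot exclude *higher-rank conflicts*, meaning those of rank at least three. These occur already in the plane, where the neighbors of any interior vertex of degree three form one. Dobrovoczki and Kis (2025) propose two remedies. One is to split edges of the partition. The other is to color the following hypergraph.

**Definition 1** (Dobrovoczki and Kis, 2025). A subfamily of $\mathcal S$ is *blocking* if its union contains a higher-rank conflict. The *blocking hypergraph* has vertex set $\mathcal S$, and its edges are the minimal blocking subfamilies. Its chromatic number $\chi(\mathcal S)$ is therefore the least number of non-blocking subfamilies that cover $\mathcal S$.

Their formulation has one binary variable per color, and they compute the coloring with a SAT solver. Their planar instances needed at most 6 colors, and those in $\mathbb R^3$ and $\mathbb R^4$ needed up to 30. Does the number of colors have to grow with the size of the partition? The question can be put without reference to a particular formulation.

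**Definition 2.** A MILP system in $\lambda\in\Delta^V$ and auxiliary continuous and binary variables *resolves the higher-rank conflicts* if every $\lambda$ satisfying (1) extends to a solution, and no solution has a higher-rank conflict in $\operatorname{supp}\lambda$. The least number of binary variables in such a system is denoted by $\operatorname{bin}(\mathcal S)$.

We prove the following results.

i) Every simplicial partition in the plane has $\chi(\mathcal S)\le16$. Hence four binary variables and sixteen inequalities resolve its higher-rank conflicts, with no new vertices and no auxiliary continuous variables (Sections 3 and 4).

ii) There is a triangulation of the square with $\chi(\mathcal S)\ge9$. So the maximum of $\operatorname{bin}(\mathcal S)$ in the plane is exactly four. Over stacked triangulations, the maximum of $\chi(\mathcal S)$ is exactly 7 (Section 5 and Section A).

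iii) For fixed $d\ge3$, the maximum of $\chi(\mathcal S)$ over partitions of the cube is $\Theta(n^{\lceil d/2\rceil})$. The worst-case number of edge splits needed to remove the higher-rank conflicts, or only to reach a fixed number of colors, has the same order (Section 6 and Section B).

We use the following terms and notation. A *simplicial partition* is a finite set of $d$-simplices covering the domain, any two of which meet in a common, possibly empty, face. Its *graph* consists of the vertices and edges of the simplices. A *triangle* of a graph is a cycle of length three, whether or not it bounds a face. A *plane triangulation* is a simple plane graph in which every face, including the outer one, is bounded by a triangle. We write $[q]=\{1,\dots,q\}$.

## 2 Review of related literature

### 2.1 Formulations and the rank of conflicts

The disaggregated logarithmic model needs only $\lceil\log_2|\mathcal S|\rceil$ binary variables, but it has a continuous variable for every vertex of every simplex (Vielma et al., 2010). Logarithmic models with one continuous variable per vertex are known for grid triangulations of the plane, whose conflicts all have rank two (Vielma and Nemhauser, 2011; Huchette and Vielma, 2023).

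Conflicts have rank at most three in the plane (Huchette and Vielma, 2019, Theorem 2), and at most $d+1$ in $\mathbb R^d$ (Dobrovoczki and Kis, 2025, Theorem 4). We know of no earlier general bound on $\chi(\mathcal S)$ other than the trivial bound $|\mathcal S|$.

### 2.2 Edge subdivisions

A simplicial complex without higher-rank conflicts is called *flag*. The barycentric subdivision of a complex is flag, and Lutz and Nevo (2016, Proposition 3.1) show that it can be reached by edge splits.

Newman (2023) shows that $\Theta(n^2)$ splits are necessary and sufficient to make the boundary of the cyclic 4-polytope flag. His lower bound counts the conflicts of the original complex. Such a count cannot give more than $\binom n2$ in any dimension, since splitting all original edges destroys all original conflicts. For $d\ge5$ our bound is larger, because it accounts for the conflicts that the splits create.

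### 2.3 Colorings of planar graphs

We use the four color theorem (Appel and Haken, 1989; Robertson et al., 1997). We also use Thomassen's (1995) partition of a planar graph into two induced subgraphs whose only cycles are triangles, in the following form.

**Theorem 1** (Knauer et al., 2024, Lemma 4). *Let $H$ be a 4-connected plane triangulation with outer triangle $F_0$. Every assignment of the vertices of $F_0$ to two parts extends to a partition $V(H)=X\cup Y$ such that neither $H[X]$ nor $H[Y]$ has a cycle of length at least four. If $F_0$ meets both parts, one can also require that no edge of $F_0$ lies in a triangle of $H[X]$ or $H[Y]$.*

In Section 4 we record data on the edges of a forest by bits on its vertices. This idea comes from Raspaud and Sopena (1994) and Alon and Marshall (1998), who apply it to the forests of an acyclic coloring.

## 3 From color patterns to MILP formulations

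Following Dobrovoczki and Kis (2025), we describe a coloring by the colors seen at each vertex.

**Definition 3.** A *$q$-labeling* of $\mathcal S$ assigns to each $v\in V$ a *pattern* $\pi_v$, which is a subset of a fixed set of $q$ colors. It is required that $\bigcap_{v\in S}\pi_v\ne\emptyset$ for every $S\in\mathcal S$, and $\bigcap_{v\in C}\pi_v=\emptyset$ for every higher-rank conflict $C$.

A $q$-labeling exists if and only if $\chi(\mathcal S)\le q$. Given a coloring, let $\pi_v$ consist of the colors of the simplices containing $v$. Given a labeling, assign to each simplex a color common to its vertices.

Take a $2^r$-labeling with color set $\{0,1\}^r$, and consider the system
$$\lambda\in\Delta^V,\quad z\in\{0,1\}^r,\quad\sum_{v:\,c\notin\pi_v}\lambda_v\ \le\sum_{j:\,c_j=0}z_j+\sum_{j:\,c_j=1}(1-z_j)\quad\forall c\in\{0,1\}^r.\tag{2}$$

**Proposition 1.** *System (2) resolves the higher-rank conflicts, and $\operatorname{bin}(\mathcal S)=\lceil\log_2\chi(\mathcal S)\rceil$.*

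*Proof.* Fix $z$. The inequality for $c=z$ says that $z\in\pi_v$ for all $v\in\operatorname{supp}\lambda$. The other inequalities have right-hand side at least 1 and are redundant. By Definition 3, this proves the first claim and the upper bound on $\operatorname{bin}(\mathcal S)$.

Conversely, take a resolving system with $r$ binary variables. For $z\in\{0,1\}^r$, let $\Lambda_z$ be the set of those $\lambda$ that extend to a solution with binary part $z$. Let $U_z$ be the union of their supports. The set $\Lambda_z$ is convex, so if it is nonempty, averaging gives a point of it with support $U_z$. Hence $U_z$ contains no higher-rank conflict. For each $S\in\mathcal S$, the barycenter of $Q(S)$ lies in some $\Lambda_z$, and then $S\subseteq U_z$. Therefore $\pi_v=\{z:v\in U_z\}$ is a $2^r$-labeling. ∎

The lower bound uses only convexity, so it also holds for systems with nonlinear convex constraints.

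## 4 Coloring the blocking hypergraph with sixteen colors

In this section we prove our main result.

**Theorem 2.** *Every simplicial partition of a bounded domain in $\mathbb R^2$ satisfies $\chi(\mathcal S)\le16$.*

The domain need not be convex or simply connected. Proposition 1 gives the following consequence.

**Corollary 1.** *In the plane, four binary variables and sixteen inequalities resolve the higher-rank conflicts. If $K$ bicliques cover the conflicting pairs, then (1) has a formulation with $K+4$ binary variables, no auxiliary continuous variables, and $2K+16$ inequalities besides $\lambda\in\Delta^V$.*

We cut the graph along its separating triangles and label each piece separately. The patterns on those triangles are restricted to a few types, so that the pieces fit together after their colors are permuted.

### 4.1 Marked triangulations and types

A *marked triangulation* is a plane triangulation $G$ together with a set of inner faces. The triangles bounding these faces are *full*, and all other triangles of $G$ are *empty*. We require the outer triangle to be empty. A *$q$-labeling* of $G$ assigns patterns to the vertices so that the three vertices of a triangle have a common color exactly when the triangle is full.

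For a simplicial partition in the plane, the higher-rank conflicts have rank three. They are therefore the triangles of its graph that are not in $\mathcal S$. Enclose the graph in a new triangle and add edges, not necessarily straight, until it is a plane triangulation. The members of $\mathcal S$ remain faces, and we declare them full. Any labeling of this marked triangulation restricts to a labeling of $\mathcal S$. So it suffices to find a 16-labeling of every marked triangulation.

A *type* of a triangle $F=uvw$ is a map $t$ from its three edges to $\{1,2\}$. Its *weight* $|t|$ is the sum of its three values. Patterns drawn from 16 colors *have type $t$ on $F$* if
$$|\pi_u|=|\pi_v|=|\pi_w|=6,\qquad\pi_u\cap\pi_v\cap\pi_w=\emptyset,$$
and the ends of each edge $e$ of $F$ have exactly $t(e)$ common colors.

**Observation 1.** Suppose the patterns have type $t$ on $uvw$. Then $6-t(uv)-t(uw)\ge2$ colors lie in $\pi_u$ and in neither of the other two patterns, and similarly for $v$ and $w$. Exactly $|t|-2$ colors lie in none of the three. Thus $t$ determines the sizes of all eight cells of the Venn diagram. Every type occurs, and two triples of the same type differ by a permutation of the colors.

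Call a type of the outer triangle *attainable* if some 16-labeling has that type on it. Theorem 2 follows from the next statement.

**Proposition 2.** *In every marked triangulation, all types of weight 5 or 6 are attainable, and at least two of the three types of weight 4 are attainable.*

We prove it by induction on the number of vertices in Sections 4.2–4.4. For three vertices it follows from Observation 1.

### 4.2 Reduction to the core

Let $G$ have at least four vertices, and let $F_0$ be its outer triangle. The interiors of two triangles of a plane graph are nested or disjoint. Delete every vertex that lies strictly inside a triangle other than $F_0$, and call the remaining graph $H$ the *core*. Its inner faces are bounded by the maximal triangles other than $F_0$. The core is a plane triangulation with at least four vertices and no separating triangle, so it is either $K_4$ or 4-connected.

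For an empty inner face $F$ of $H$, the part of $G$ on and inside $F$ is a smaller marked triangulation $G_F$. Call a type *admissible* for $F$ if it is attainable in $G_F$. By induction, all types of weight at least 5 and at least two types of weight 4 are admissible.

To show that a type $t$ is attainable in $G$, it is enough to find patterns on $V(H)$ such that

* the patterns have type $t$ on $F_0$,
* every full face of $H$ has a common color, and
* every empty inner face of $H$ has an admissible type.

Indeed, for each empty inner face $F$, take a labeling of $G_F$ with the same type on $F$. By Observation 1, we can permute its colors so that it agrees with the patterns on $F$. Every triangle of $G$ is $F_0$, a full face of $H$, or a triangle of some $G_F$. Hence the combined patterns form a labeling of $G$.

### 4.3 Labeling a core with four vertices

Let $H=K_4$, with $F_0=uvw$ and inner vertex $x$. We show that every type $t$ with $|t|\ge4$ is attainable. Choose patterns of type $t$ on $F_0$, and let $f$ be the number of full faces of $H$. If $f=3$, let $\pi_x$ contain all colors.

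If $f\le2$, build $\pi_x$ in three steps.

1. For each edge of $F_0$ on a full face of $H$, take one color common to its ends.
2. For each of $u,v,w$, add colors belonging to that vertex alone until it shares exactly two colors with $x$. The total is now $f+(6-2f)=6-f$.
3. Add $f$ colors outside $\pi_u\cup\pi_v\cup\pi_w$.

Observation 1 shows that enough colors are available. Full faces have a common color by the first step. An empty inner face has none, and both of its edges at $x$ have two common colors. Its type therefore has weight at least 5 and is admissible.

### 4.4 Labeling a 4-connected core

**The partition.** To attain a given type $t$ of weight at least 5, pick an edge $e_0$ of $F_0$ such that $t=2$ on the other two edges. Put the ends of $e_0$ in $X$ and the third vertex in $Y$. To attain two types of weight 4, put all of $F_0$ in $X$. In either case, extend the assignment by Theorem 1.

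Call an edge or triangle *pure* if it lies within $X$ or within $Y$. A *block* is a pure triangle, or a pure edge that lies in no pure triangle. Two pure triangles with a common edge would give a 4-cycle within one part. So each pure edge belongs to exactly one block.

Each face of $H$ that is not pure, including the outer face, has exactly one pure edge. We call the face a *wing* of the block containing that edge, and we call its third vertex the *tip*. An edge block has two wings, and their tips are distinct. A triangle block is itself a face and has three wings. Their tips are also distinct, since if two coincided, the common vertex of the two corresponding edges would have degree three.

**Two four-colorings.** Start from $H[Y]$, and for every block in $X$ join its tips pairwise. On the sphere, the new edges can be drawn inside the quadrilateral or hexagon formed by the block and its wings. These regions have disjoint interiors and contain no edge of $H[Y]$. The resulting graph is thus planar and loopless, and it has a proper coloring $\kappa:Y\to I_Y=\{1,2,3,4\}$. Exchanging the roles of $X$ and $Y$ gives $\kappa:X\to I_X=\{5,6,7,8\}$.

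We call $\kappa(v)$ the *index* of $v$. Adjacent vertices have different indices, and so do the tips of any one block.

**The patterns.** The 16 colors are the elements of $[8]\times\{0,1\}$. Each $x\in X$ receives a bit $b_i(x)$ for every $i\in I_Y$, to be chosen below, and the pattern
$$\pi_x=\{(\kappa(x),0),(\kappa(x),1)\}\cup\{(i,b_i(x)):i\in I_Y\}.$$
The patterns on $Y$ are defined symmetrically, with bits indexed by $I_X$. For a pure edge $e$, let $A(e)$ be the set of indices at which the bits of its ends agree. The following facts are immediate.

(a) Every pattern has six colors. A vertex of $X$ and a vertex of $Y$ have exactly two common colors. The ends of a pure edge $e$ have $|A(e)|$ common colors.

(b) A wing with pure edge $e$ and tip $p$ has a common color if and only if $\kappa(p)\in A(e)$.

(c) A pure triangle has a common color if and only if some index lies in all three of its sets $A(e)$.

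The only cycles of $H[X]$ are its triangles. We may therefore prescribe the sets $A(e)\subseteq I_Y$ freely, subject to one condition:

(P) On each triangle of $H[X]$, every index in $I_Y$ lies in exactly one or in all three of the sets $A(e)$.

Under (P), each bit is required to change an even number of times around every cycle. The bits can then be propagated along a spanning forest.

**Choosing the sets $A(e)$.** We treat each block in $X$ separately; blocks in $Y$ are handled symmetrically. For each wing, with pure edge $e$ and tip $p$, we ensure the following:

(W) If the wing is full, then $\kappa(p)\in A(e)$. If it is empty, then $\kappa(p)\notin A(e)$ and $|A(e)|\in\{1,2\}$.

By (a) and (b), full wings then have a common color, and empty wings have a type of weight at least 5.

*Case 1: the block is an edge $e$.* Condition (W) decides the membership of the two tip indices, and the other two indices are free. So we can arrange $|A(e)|=2$. If at least one wing is empty, we can also arrange $|A(e)|=1$. When $e_0$ is defined, it is an edge block by Theorem 1, and $F_0$ is an empty wing of it. We then take $|A(e_0)|=t(e_0)$, which gives type $t$ on $F_0$. For all other edge blocks we take $|A(e)|=2$.

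In the remaining cases the block is a triangle with edges $e_1,e_2,e_3$. For notation, assume that the tip at $e_i$ has index $i$, so that 4 is the spare index.

*Case 2: the triangle is full.* Put 4 in all three sets. For $i=1,2,3$, put $i$ in $A(e_i)$ if the wing at $e_i$ is full, and in $A(e_{i+1})$ otherwise, where $e_4=e_1$. Then (P) holds, and the triangle has a common color by (c). If the wing at $e_i$ is empty, then $A(e_i)$ consists of 4 and at most one other index, different from $i$. So (W) holds.

*Case 3: the triangle is empty.* We let $A(e_1),A(e_2),A(e_3)$ partition $\{1,2,3,4\}$ into nonempty sets. Then (P) holds. By (a) and (c), the triangle has a type of weight 4, determined by which edge receives two indices.

Suppose the number of empty wings is 0, 2 or 3. Then some permutation $\sigma$ of $\{1,2,3\}$ fixes exactly those $i$ whose wing is full. Put $i$ in $A(e_{\sigma(i)})$, and put 4 in any one of the sets. This satisfies (W) and offers all three types.

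Suppose instead that only one wing is empty, say the one at $e_3$. Then both
$$(\{1,3\},\{2\},\{4\})\qquad\text{and}\qquad(\{1\},\{2,3\},\{4\})$$
satisfy (W), and they give different types.

So at least two of the three types of weight 4 are always available. If the triangle is an inner face, at least two of the three are also admissible, and we choose a type that is both. If the triangle is $F_0$, each available type can be used without changing the choices for the other blocks, so at least two are attainable.

All requirements of Section 4.2 are now met. This proves Proposition 2 and Theorem 2. ∎

The next example shows that the cells must be triangles.

**Example 1.** Let $v_i=(i,i^2)$ for $i\in[m]$, where $m\ge4$, and let $w=(0,-m^2)$. The polygon $\operatorname{conv}\{v_1,\dots,v_m\}$ and the triangles $wv_iv_{i+1}$ form a polyhedral partition. Each set $\{w,v_i,v_j\}$ with $|i-j|\ge2$ is a conflict. Any two of the triangles therefore form a blocking subfamily, and at least $m-1$ colors are needed.

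## 5 Lower bounds in the plane

### 5.1 A triangulation that needs nine colors

**Theorem 3.** *There is a simplicial partition of the unit square with 287 vertices and $\chi(\mathcal S)\ge9$. Hence the maximum of $\operatorname{bin}(\mathcal S)$ over simplicial partitions in the plane is exactly 4.*

We build the example from small gadgets. To *insert* a marked triangulation into an empty inner face, we identify its outer triangle with that face. To *complete* a marked triangulation, we join a new vertex to the corners of each empty inner face and declare the three new faces full. Neither operation changes which of the existing triangles are full. After completion every edge lies on a full face, so in any labeling its ends have a common color.

Fix a labeling of a completed triangulation. For an empty triangle $uvw$, put
$$n_u=|\pi_u\setminus(\pi_v\cup\pi_w)|,\qquad n_{uv}=|\pi_u\cap\pi_v|\ge1,$$
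and define $n_v,n_w,n_{uw},n_{vw}$ likewise. The symmetric difference of $\pi_u$ and $\pi_v$ has size
$$\delta(uv)=n_u+n_v+n_{uw}+n_{vw}.\tag{3}$$
Call the triangle *rich* if $n_u,n_v,n_w\ge1$. In that case $\delta\ge4$ on each of its edges. Call it *tight* if all six numbers equal 1. In that case its patterns have three colors each, and any two share exactly one.

**Observation 2.** An empty triangle $uvw$ is rich if some fourth vertex $x$ forms empty triangles $xuv$, $xuw$ and $xvw$. Indeed, a color common to $x$ and $u$ lies in neither $\pi_v$ nor $\pi_w$, and the same argument applies to $v$ and $w$.

We use three gadgets.

* $R$ is $K_4$ with no full face. By Observation 2, inserting $R$ into a face makes its bounding triangle rich.
* $O$ starts from the octahedron with exactly two full faces, which are opposite. One of the six empty faces is the outer face, and $R$ is inserted into the other five. Exactly one edge of the outer triangle lies on a full face of the octahedron. We call it the *special edge*.
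* $L$ starts from $R$. A copy of $O$ is inserted into each inner face, with its special edge on the outer triangle of $R$.

**Proposition 3.** *In an 8-labeling of a completed triangulation, every triangle into which $L$ was inserted is tight.*

*Proof.* Consider a copy of $O$ with full faces $a_1a_2a_3$ and $b_1b_2b_3$ and special edge $a_1a_2$. Some color is common to $a_1,a_2,a_3$, and some color is common to $b_1,b_2,b_3$. The second color lies in no $\pi_{a_i}$, since each $a_i$ forms an empty triangle with two of the $b_j$. So these two colors are distinct, and neither contributes to the sum
$$\delta(a_1a_2)+\delta(a_1a_3)+\delta(a_2a_3).$$
Each of the other six colors contributes at most 2, so the sum is at most 12. The edges $a_1a_3$ and $a_2a_3$ lie on rich triangles. Hence $\delta(a_1a_2)\le4$.

The outer triangle of $L$ is rich, and each of its edges is the special edge of a copy of $O$. By (3), it is tight. ∎

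*Proof of Theorem 3.* Take the octahedron on $a_1,a_2,a_3,b_1,b_2,b_3$, where $a_i$ is opposite to $b_i$, with outer triangle $b_1b_2b_3$. Below, $\{i,j,k\}=\{1,2,3\}$. Declare the three faces $a_ia_jb_k$ full. Insert $L$ into the other four inner faces, namely $a_1a_2a_3$ and the three faces $a_ib_jb_k$, and complete the result.

After completion, a copy of $R$ within $O$ has 4 inner vertices, a copy of $O$ has $3+5\cdot4=23$, and a copy of $L$ has $1+3\cdot23=70$. The total number of vertices is $6+4\cdot70=286$. By the theorem of Fáry (1948), the graph has a straight-line drawing with the same faces and the same outer triangle. Map this drawing affinely onto one half of the unit square, and add the other half as one more simplex. The higher-rank conflicts of this partition are exactly the empty triangles of the construction.

Suppose there is an 8-labeling. Every edge of the initial octahedron lies on one of the four tight triangles. So its six patterns have three colors each, and adjacent patterns share exactly one color. We exhibit nine different colors.

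Let $\alpha_k$ be the common color of $a_i,a_j,b_k$. The colors $\alpha_1,\alpha_2,\alpha_3$ are distinct, because $a_1a_2a_3$ is empty. The triangles $a_ib_jb_k$ and $a_jb_ib_k$ are empty, so $\alpha_k$ lies in neither $\pi_{b_i}$ nor $\pi_{b_j}$.

Write $\pi_{a_i}=\{\alpha_j,\alpha_k,\gamma_i\}$. Each of $a_j,a_k,b_j,b_k$ already shares $\alpha_j$ or $\alpha_k$ with $a_i$, so none of their patterns contains $\gamma_i$. Hence the six colors $\alpha_i,\gamma_i$ are distinct, and each lies in at most one of $\pi_{b_1},\pi_{b_2},\pi_{b_3}$.

Finally, let $\beta_k$ be the common color of $b_i$ and $b_j$. These three colors are distinct, because $b_1b_2b_3$ is empty. Each lies in two of $\pi_{b_1},\pi_{b_2},\pi_{b_3}$, so they differ from the previous six. This is a contradiction.

The statement about $\operatorname{bin}(\mathcal S)$ follows from Proposition 1 and Theorem 2. ∎

### 5.2 Stacked triangulations

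Start from a rectangle cut by a diagonal, and repeatedly join an interior point of a simplex to its three corners. We call the resulting partitions *stacked*. Every step creates a conflict of rank three. For this class we can determine the largest chromatic number exactly.

**Theorem 4.** *Every stacked partition has $\chi(\mathcal S)\le7$, and some stacked partition has $\chi(\mathcal S)=7$.*

The seven colors are the points of the Fano plane. The proof is in Section A.

## 6 Coloring and splitting in higher dimensions

In this section we show that for $d\ge3$ neither remedy improves the order of the obvious worst-case bound. Fix $d\ge3$ and put $k=\lceil d/2\rceil$. *Splitting* an edge $uv$ by a new vertex $w$ replaces each simplex $S\supseteq\{u,v\}$ by $(S\setminus\{u\})\cup\{w\}$ and $(S\setminus\{v\})\cup\{w\}$. Edges created by earlier splits may themselves be split.

**Theorem 5.** *Over the simplicial partitions of $[0,1]^d$ with $n$ vertices, the following hold as $n\to\infty$.*

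i) *The maximum of $\chi(\mathcal S)$ is $\Theta(n^k)$, and the maximum of $\operatorname{bin}(\mathcal S)$ is $k\log_2n+O(1)$.*

ii) *For every fixed $q\ge1$, the worst-case number of edge splits needed to reach a partition with $\chi\le q$ is $\Theta(n^k)$.*

The case $q=1$ is the removal of all higher-rank conflicts. The lower bound holds for every rule of choosing the edges, including the rank reduction heuristic of Dobrovoczki and Kis (2025).

We need two statements, which are proved in Section B. The first is a standard construction with the moment curve.

**Proposition 4.** *For every $N\ge d+1$ there is a simplicial partition of $[0,1]^d$ with $N+2^d$ vertices that has a set $W$ of $N$ vertices all of whose $k$-subsets are feasible.*

For a sequence of splits, define the *carrier* of each vertex as follows. An original vertex $v$ has $\operatorname{car}(v)=\{v\}$. If $w$ splits $uv$, then $\operatorname{car}(w)=\operatorname{car}(u)\cup\operatorname{car}(v)$.

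**Proposition 5.** *For all $s,h\ge2$ there is an integer $M(s,h)\ge s$ with the following property. Let $W$ be a set of $M(s,h)$ vertices of a simplicial complex such that all $s$-subsets of $W$ are faces. If a sequence of edge splits produces a complex with no $h$ pairwise adjacent vertices, then the carrier of some new vertex is an $s$-subset of $W$.*

*Proof of Theorem 5.* Coning off the boundary of a partition of the cube gives a simplicial $d$-sphere with $n+1$ vertices. By the upper bound theorem (Stanley, 1975), this sphere has $O(n^k)$ faces. Hence $\chi(\mathcal S)\le|\mathcal S|=O(n^k)$. The barycentric subdivision has one new vertex for each face of positive dimension. By the result of Lutz and Nevo quoted in Section 2.2, $O(n^k)$ splits therefore reach $\chi=1$.

For the lower bounds, consider any labeling. A set of pairwise adjacent vertices with a common color contains no conflict of any rank. So it is feasible and has at most $d+1$ elements.

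Take the partition of Proposition 4 with $N=n-2^d$. Every $k$-subset of $W$ has a common color. Since $k\ge2$, the vertices of $W$ are pairwise adjacent, and each color occurs on at most $d+1$ of them. Thus
$$\chi(\mathcal S)\ge\binom Nk\Big/\binom{d+1}k.$$
Together with Proposition 1, this proves i).

Now suppose that a sequence of splits turns this partition into one with $\chi\le q$. Every pattern is nonempty, so the new graph has no clique of size $h=q(d+1)+1$. Put $M=M(k,h)$ and let $N\ge M$. By Proposition 5, every $M$-subset of $W$ contains a $k$-set that is the carrier of a new vertex. Each $k$-set lies in $\binom{N-k}{M-k}$ such subsets. The number of splits is therefore at least
$$\binom NM\Big/\binom{N-k}{M-k}=\binom Nk\Big/\binom Mk=\Omega(n^k).\qquad∎$$

## 7 Conclusions

In this paper we determined the worst-case number of binary variables needed to resolve the higher-rank conflicts of a simplicial partition. It is exactly four in the plane, and $\lceil d/2\rceil\log_2n+O(1)$ for partitions of the cube in dimension $d\ge3$. The planar construction works directly on the graph of the partition and never lists the edges of the blocking hypergraph. In higher dimensions, barycentric subdivision is optimal up to a constant factor, in the worst case, among all methods based on edge splits.

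Three questions remain open. The largest chromatic number in the plane lies between 9 and 16, and we have not determined it. Our lower bound of four concerns the higher-rank conflicts on their own, so a joint formulation might save variables by reusing those of the biclique cover. Finally, Theorem 5 ii) concerns edge splits only, and for large $d$ other refinements might need far fewer new vertices.

## Appendix

## A Supplementary materials for Section 5

*Proof of Theorem 4.* Each inserted vertex creates exactly three new triangles in the graph. Hence every triangle of the final graph was a simplex at some stage, and it is empty exactly when it was later subdivided.

We assign vectors $\varphi(v)\in\mathbb F_2^3$ so that a triangle is empty if and only if its three vectors form a basis. Give the ends of the initial diagonal the first two unit vectors. Give each other corner of the rectangle the third unit vector if its initial triangle is empty, and $0$ otherwise.

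When $x$ is inserted into $uvw$, that triangle is empty, so $\varphi(u),\varphi(v),\varphi(w)$ form a basis. Put
$$\varphi(x)=\epsilon_u\varphi(u)+\epsilon_v\varphi(v)+\epsilon_w\varphi(w).$$
Here $\epsilon_u=1$ if $xvw$ is empty in the final partition and $\epsilon_u=0$ otherwise, and $\epsilon_v,\epsilon_w$ are defined likewise. The vectors of $xvw$ form a basis exactly when $\epsilon_u=1$. The same holds for the other two new triangles, so the property is preserved.

Now let $\pi_v=\{c\in\mathbb F_2^3\setminus\{0\}:c\cdot\varphi(v)=0\}$. Three patterns have a common color exactly when their vectors do not span $\mathbb F_2^3$. This is a 7-labeling.

For the lower bound, let $uvy$ be one half of the rectangle. Insert a vertex $w$ into it, and then a vertex $x$ into $uvw$. Declare $xuv$ full and the other faces in this half empty. Insert $R$ into $xuw$ and $xvw$, and complete. Together with the other half of the rectangle, this gives a stacked partition. By Observation 2, the triangles $xuw$ and $xvw$ are rich, and so is $uvw$, with $y$ as the fourth vertex.

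Suppose there is a 6-labeling. Then every rich triangle is tight, and its three patterns cover all six colors. So $\pi_x$ has three colors and shares exactly one with each of $\pi_u,\pi_v,\pi_w$. Since $xuv$ is full, it shares the same color with $\pi_u$ and $\pi_v$. Thus at most two colors of $\pi_x$ lie in $\pi_u\cup\pi_v\cup\pi_w$. But this union contains all six colors, a contradiction. ∎

## B Supplementary materials for Section 6

### B.1 Proof of Proposition 4

Choose $N$ numbers $t\in(0,1)$, let $W$ consist of the points $(t,t^2,\dots,t^d)$, and lift each point to height $t^{d+1}$. For a set $B$ of $k$ of the chosen numbers, the polynomial
$$p_B(t)=t^{\,d+1-2k}\prod_{\tau\in B}(t-\tau)^2$$
is monic of degree $d+1$. So there is an affine function $\ell_B$ on $\mathbb R^d$ with $\ell_B(t,\dots,t^d)=t^{d+1}-p_B(t)$. It equals the height at the points given by $B$, and it is strictly smaller than the height at the other points of $W$.

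Lift the corners of the cube above all the functions $\ell_B$. The lower convex hull of the lifted points projects to a polyhedral subdivision of the cube. Every $k$-subset of $W$ is affinely independent and is the vertex set of a face of this subdivision. Refine the subdivision to a triangulation without new vertices, for instance by pulling the vertices in any order. Faces that are already simplices are preserved. ∎

### B.2 Proof of Proposition 5

We use induction on $s$. For $s=2$, take $M(2,h)=h$. The vertices of $W$ are pairwise adjacent at the start and not at the end, so some edge between two of them is split.

Let $s\ge3$. By Ramsey's theorem, choose $M(s,h)$ so that every red-blue coloring of the triples of $W$ has a monochromatic set of size $M(s-1,h)+1$.

**Choosing a vertex.** Order the pairs in $W$ by the time at which they are split, placing the pairs that are never split last. Also fix a linear order on $W$. Color a triple red if its earliest pair contains its smallest element, and blue otherwise. In a blue triple, the earliest pair contains the largest element.

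Take a monochromatic set of size $M(s-1,h)+1$. Let $a$ be its smallest element if it is red and its largest element if it is blue, and let $W'$ consist of its other elements. For distinct $u,v\in W'$, the earliest pair of $\{a,u,v\}$ contains $a$. Consequently,
$$\text{for every nonempty }B\subseteq W',\text{ the earliest pair in }B\cup\{a\}\text{ contains }a.\tag{4}$$

**Passing to the link.** The link of $a$ consists of the faces $\sigma\not\ni a$ for which $\sigma\cup\{a\}$ is a face. Initially it contains all $(s-1)$-subsets of $W'$. A split affects the link in one of three ways.

* Splitting an edge $au$ by $w$ renames $u$ as $w$.
* Splitting an edge $uv$ of the link splits that edge in the link.
* Any other split leaves the link unchanged.

Up to renaming, the final link thus arises from the initial link by edge splits, and the carrier of a vertex $x$ with respect to these splits is $\operatorname{car}(x)\setminus\{a\}$. The final link has no clique of size $h$. By induction, $a$ has a neighbor $x$ in the final complex such that $B=\operatorname{car}(x)\setminus\{a\}$ is an $(s-1)$-subset of $W'$. It remains to prove that $a\in\operatorname{car}(x)$.

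**The carrier contains $a$.** Since $|B|\ge2$, the vertex $x$ is new. Consider the first new vertex whose carrier lies in $B\cup\{a\}$. It splits an edge between two original vertices of $B\cup\{a\}$, and this edge is the earliest pair of that set. By (4), the edge is $ab$ for some $b\in B$. We claim that from this split onwards,
$$\text{every neighbor }y\text{ of }a\text{ with }b\in\operatorname{car}(y)\subseteq B\cup\{a\}\text{ has }a\in\operatorname{car}(y).\tag{5}$$

Just after the split, only two vertices satisfy $b\in\operatorname{car}(y)\subseteq B\cup\{a\}$. One is $b$, which is no longer adjacent to $a$. The other is the new vertex, whose carrier is $\{a,b\}$. So (5) holds at this time.

A later split creates no edge between existing vertices, so only its new vertex $y$ needs checking. Suppose that $y$ splits $uv$, is adjacent to $a$, and satisfies $b\in\operatorname{car}(y)\subseteq B\cup\{a\}$. If $a\in\{u,v\}$, then $a\in\operatorname{car}(y)$. Otherwise $\{a,u,v\}$ was a face, so both $u$ and $v$ were neighbors of $a$. Their carriers lie in $B\cup\{a\}$, and one of them contains $b$. By (5), that carrier also contains $a$, and hence so does $\operatorname{car}(y)$. This proves the claim.

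Applying (5) to $x$ gives $\operatorname{car}(x)=B\cup\{a\}$, which is an $s$-subset of $W$. ∎
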